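\documentclass{article}

\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amsthm,amssymb}

\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\scope}{\operatorname{scope}}
\newcommand{\Ch}{\operatorname{Ch}}

\title{From Sum-Product Networks to Bayesian Networks by Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
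Zhao, Melibari and Poupart showed that a complete and decomposable Sum-Product Network (SPN) $\cS$ over $N$ variables can be turned, in time and space $O(N|\cS|)$, into a bipartite Bayesian Network (BN) whose conditional distributions are Algebraic Decision Diagrams (ADDs). We give a short, self-contained proof. The value of an SPN is affine in the weights of any one sum node, so it is an average of its values at zero-one weights. At such weights the SPN is a product of $N$ leaves, one per variable, and the resulting average of products is the BN. The argument needs no normal form, conditional independence statement or expansion into trees. It applies directly to consistent SPNs, where it lowers the original bound of $O(N|\cS|^2)$ to $O(N|\cS|)$. It also shows that Variable Elimination (VE) recovers the SPN under every elimination order.
\end{abstract}

\section{Introduction}
A Sum-Product Network (SPN) \citep{poon2011} specifies a distribution by a circuit that evaluates it, and this makes exact inference cheap. A Bayesian Network (BN) specifies a distribution by one conditional probability distribution (CPD) per variable. \citet{zhao2015} connected the two models. They showed that every complete and decomposable SPN has an equivalent BN that is larger by a factor of at most $O(N)$, provided that the CPDs are stored as Algebraic Decision Diagrams (ADDs). They also showed that Variable Elimination (VE) turns this BN back into the SPN.

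Their BN is easy to describe. Each sum node independently picks one of its children. Each observable variable follows these picks from the root down to a leaf, where it finds its distribution. The work lies in proving that this gives the right joint distribution. The original proof first brings the SPN into a normal form. It then compares the BN of a network with the BNs of its subnetworks, using $d$-separation at product nodes and context-specific independence at sum nodes.

In this paper we hold the graph fixed and vary the weights. \emph{An SPN is affine in the weight vector of each sum node, and the BN is the formula that interpolates it from the zero-one weights.}

We make three contributions. First, we prove the conversion theorem from three lemmas of a few lines each. Second, we show that the same algorithm and lemmas cover consistent SPNs, so the transformation into a decomposable SPN can be dropped, together with its cost. Third, we deduce the recovery theorem from the same lemmas, for an arbitrary elimination order. The BN itself is that of \citet{zhao2015}. What we simplify is the proof that it works.

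\section{Related Work}
The reading of sum nodes as hidden variables goes back to \citet{poon2011}. Besides the proof of \citet{zhao2015}, we know of two routes to the bipartite model. \citet{peharz2017} enlarge a normalized SPN with indicators for the hidden variables and with ``twin'' sum nodes. They establish conditional independencies in the enlarged network and obtain the bipartite BN for one choice of twin weights. \citet{zhao2016} prove that an SPN is a mixture of its \emph{induced trees}. Starting from that theorem and from normalized weights, \citet{trapp2019} group the hidden assignments by the tree they induce and sum out the variables that the tree misses. This is the closest earlier argument and the shortest one we know. It yields Eq.~\ref{eq:interp} below for decomposable SPNs, though it does not treat ADDs or VE. We obtain that identity directly, without the mixture theorem or the grouping.

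Our ingredients have precedents. The rescaled weights in Eq.~\ref{eq:p} are due to \citet{peharz2015} and \citet{zhao2015}. Both papers also convert consistent SPNs into decomposable ones, using the fact that a variable shared by two children of a consistent product occurs there with only one sign. We use this fact but not the conversion. Multilinearity of a network polynomial in its parameters underlies the work of \citet{darwiche2003}. For SPNs it can be read off the tree expansion, and it is used in robustness analysis \citep{wijk2022}. Writing a multi-affine function as an average of its corner values is classical \citep[see, e.g.,][]{owen1972}. Our observation is that affinity has an immediate proof of its own, and that the conversion theorem follows from it.

Running VE on symbolic ADDs is an idea of \citet{chavira2007}, and the two operations in Section~\ref{sec:ve} are versions of those of \citet{zhao2015}. Other conversions aim at BNs with fewer hidden variables, for SPNs assumed to be compiled from a BN \citep{butz2020} or for structured circuits \citep{zhang2025}.

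\section{Preliminaries}
We write $1{:}N$ for $\{1,\ldots,N\}$ and $\bx$ for a joint value of the Boolean variables $\bX_{1:N}$. In a directed acyclic graph (DAG), $\Ch(v)$ is the set of children of $v$. A node $u$ is \emph{below} $v$ if a directed path, possibly of length zero, leads from $v$ to $u$. The size of a graph counts its nodes and edges. Arithmetic operations have unit cost.

\subsection{Bayesian Network}
A BN $\cB$ is a DAG on variables with finite domains, together with a CPD for each variable given its parents. The product of the CPDs is a probability distribution. We write $\Pr_{\cB}(\bx)$ for its marginal on the \emph{observable} variables $\bX_{1:N}$ and call the other variables \emph{hidden}. The size $|\cB|$ counts both the graph and the representations of the CPDs.

\subsection{Algebraic Decision Diagram}
\begin{definition}[\citealp{bahar1997}; multi-valued as in \citealp{zhao2015}]
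An ADD is a rooted DAG with real numbers at its sinks. Every other node \emph{tests} a variable and has one outgoing edge for each of its values. An assignment selects a path from the root, and the ADD returns the number at the end of that path.
\end{definition}
A \emph{stump} is an ADD with a single test. It can store any distribution over one variable.

\subsection{Sum-Product Network}
\begin{definition}[\citealp{poon2011}]
An SPN $\cS$ is a DAG with root $r$. Each leaf is an indicator $\mathbb{I}[X_n=0]$ or $\mathbb{I}[X_n=1]$, and each other node is a sum or a product. Node $v$ computes a function $f_v(\bx)$. This is the indicator at a leaf, $\prod_{u\in\Ch(v)}f_u$ at a product, and $\sum_{u\in\Ch(v)}w_{vu}f_u$ at a sum, with weights $w_{vu}\ge 0$. We assume $f_r\not\equiv 0$ and let $\Pr_{\cS}$ be the distribution proportional to $f_r$.
\end{definition}
The \emph{scope} of $v$ is the nonempty set of variables that have a leaf below $v$. The root has scope $\bX_{1:N}$.
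\begin{definition}
An SPN is \emph{complete} if the children of each sum have equal scopes, and \emph{decomposable} if the children of each product have pairwise disjoint scopes. It is \emph{consistent} if opposite indicators of a variable never lie below two different children of a product.
\end{definition}
In a decomposable SPN we also allow a leaf to be any distribution over one variable. This costs nothing in the proofs, and it includes the normal SPNs of \citet{zhao2015}.

\section{Main Results}
We state the three results first and prove them in the subsections that follow. The first is the main theorem of \citet[Theorem~1]{zhao2015}.

\begin{theorem}
\label{thm:main}
From a complete and decomposable SPN $\cS$ over $\bX_{1:N}$, Alg.~\ref{alg:bn} builds in time $O(N|\cS|)$ a BN $\cB$ whose CPDs are ADDs, such that $\Pr_{\cB}=\Pr_{\cS}$ and $|\cB|=O(N|\cS|)$. Every edge of $\cB$ goes from a hidden variable to an observable one.
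\end{theorem}

\begin{theorem}
\label{thm:consistent}
Thm.~\ref{thm:main} holds, with the same algorithm and bounds, for complete and consistent SPNs.
\end{theorem}

\begin{remark}
Corollary~2 of \citet{zhao2015} gives $O(N|\cS|^2)$ in this case. Passing through the decomposable SPN of \citet{peharz2015} gives size $O(N^2|\cS|)$.
\end{remark}

\begin{theorem}
\label{thm:ve}
Let $\cS$ and $\cB$ be as in Thm.~\ref{thm:main}. For every order of the hidden variables, VE applied to $\cB$ returns $\cS$ in time $O(N|\cS|)$, up to rescaling the weights and regrouping the products.
\end{theorem}

\begin{remark}
Theorem~3 of \citet{zhao2015} carries the same two qualifications, since its proof starts from normalized weights and merges adjacent products. Neither can be avoided for this BN, which records neither the scale of the weights nor the bracketing of a product. Remark~\ref{rem:exact} gives a variant that recovers the graph exactly.
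\end{remark}

Except in the proof of Thm.~\ref{thm:consistent}, $\cS$ is complete and decomposable.

\subsection{Interpolation}
A \emph{weighting} $\theta$ gives each sum node $v$ a probability vector $\theta_v$ on $\Ch(v)$. Let $g_u(\bx;\theta)$ be the value of node $u$ when $\theta$ replaces $w$, and let $g=g_r$.

One weighting reproduces $\cS$ up to a constant. Let $Z_u$ be the value of $u$ under the weights $w$ when all leaves are set to $1$. At a sum node $v$ the numbers $w_{vu}Z_u$ are nonnegative and add up to $Z_v$. Hence there is a probability vector $p_v$ with
\begin{equation}
\label{eq:p}
Z_v\,p_{vu}=w_{vu}Z_u\qquad\text{for all }u\in\Ch(v).
\end{equation}
If $Z_v=0$, any probability vector will do.

\begin{lemma}
\label{lem:scale}
$f_v(\bx)=Z_v\,g_v(\bx;p)$ for every node $v$.
\end{lemma}
\begin{proof}
The identity holds at leaves and is preserved by products. It is preserved by sums because $\sum_u w_{vu}Z_ug_u=Z_v\sum_u p_{vu}g_u$.
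\end{proof}

The next lemma is the central step. Let $\theta[v\to u]$ be $\theta$ with $\theta_v$ replaced by the point mass at $u$.

\begin{lemma}
\label{lem:affine}
For every weighting $\theta$ and sum node $v$,
\[
g(\bx;\theta)=\sum_{u\in\Ch(v)}\theta_{vu}\;g(\bx;\theta[v\to u]).
\]
\end{lemma}
\begin{proof}
Affine functions preserve averages, so it suffices to show that every node is affine in $\theta_v$ when all else is fixed. A node that does not have $v$ below it is constant, and so $v$ itself is linear. Moving upward, a sum of affine functions is affine. At a product, decomposability allows $v$ below at most one child, so at most one factor is not constant.
\end{proof}

Let $\bh$ range over all ways to pick a child $h_v$ of every sum node $v$, and let $\delta_{\bh}$ be the weighting that puts weight $1$ on the picked children. Applying Lemma~\ref{lem:affine} to each sum node in turn gives
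\begin{equation}
\label{eq:interp}
g(\bx;p)=\sum_{\bh}\Big(\prod_v p_{v,h_v}\Big)\,g(\bx;\delta_{\bh}).
\end{equation}

\subsection{SPN to BN}
It remains to recognize the right side of Eq.~\ref{eq:interp} as a BN. Given $\bh$, the \emph{walk of $X_n$} starts at the root. It moves from a sum $v$ to $h_v$, and from a product to the first child with $X_n$ in its scope. By completeness $X_n$ stays in scope, so the walk ends at a leaf over $X_n$. Let $A_n(x_n\mid\bh)$ be the value of that leaf. For each $\bh$ this is a distribution over $X_n$.

\begin{lemma}
\label{lem:corner}
$g(\bx;\delta_{\bh})=\prod_{n=1}^N A_n(x_n\mid\bh)$.
\end{lemma}
\begin{proof}
Under $\delta_{\bh}$ every sum copies its picked child. So the root is a product of leaves, with one factor for each root-to-leaf path that obeys $\bh$ at the sums. Such a path ending at a leaf over $X_n$ has $X_n$ in scope throughout, so by decomposability it is the walk of $X_n$. The paths are therefore exactly the $N$ walks.
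\end{proof}

Alg.~\ref{alg:bn} makes the picks into hidden variables and records the walks of $X_n$ in an ADD $\cA_n$.

\begin{algorithm}[htb]
\caption{Build the BN (after \citealp{zhao2015})}
\label{alg:bn}
\begin{algorithmic}[1]
\REQUIRE SPN $\cS$ over $\bX_{1:N}$
\ENSURE BN $\cB$ with observable variables $\bX_{1:N}$
\STATE Compute $Z$ and $p$ in one upward pass.
\STATE For each sum $v$, create a hidden variable $H_v$ with domain $\Ch(v)$ and the stump for $p_v$ as its CPD.
\FOR{$n=1$ to $N$}
  \FOR{each node $v$ with $X_n\in\scope(v)$, children before parents}
    \STATE If $v$ is a leaf, let $a_n(v)$ be its stump.
    \STATE If $v$ is a product, let $a_n(v)=a_n(u)$ for the first child $u$ with $X_n\in\scope(u)$.
    \STATE If $v$ is a sum, let $a_n(v)$ test $H_v$ and lead to $a_n(u)$ on value $u$. Add the edge $H_v\to X_n$.
  \ENDFOR
  \STATE Let the CPD of $X_n$ be the ADD $\cA_n$ rooted at $a_n(r)$.
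\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Evaluating $\cA_n$ traces the walk of $X_n$ with the products skipped. So $\cA_n$ computes the CPD $A_n$, and the only hidden variables it tests are parents of $X_n$. By Lemma~\ref{lem:corner} and Eq.~\ref{eq:interp},
\[
\Pr\nolimits_{\cB}(\bx)=\sum_{\bh}\Big(\prod_v p_{v,h_v}\Big)\prod_{n=1}^N A_n(x_n\mid\bh)=g(\bx;p).
\]
Lemma~\ref{lem:scale} now gives $f_r=Z_r\Pr_{\cB}$. Thus $\Pr_{\cB}$ is the distribution proportional to $f_r$, which is $\Pr_{\cS}$.

The algorithm makes $O(N)$ passes over $\cS$, and the pass for $X_n$ can decide as it goes which scopes contain $X_n$. Each pass spends constant time and space per node and edge, which gives both bounds. All edges of $\cB$ have the form $H_v\to X_n$.
\end{proof}

This finishes the proof of the main theorem. It used decomposability in two sentences, and consistency can take its place in both.

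\begin{proof}[Proof of Thm.~\ref{thm:consistent}]
The leaves are now indicators, so repeating a leaf in a product has no effect.

In Lemma~\ref{lem:corner}, a path that obeys $\bh$ and ends at a leaf over $X_n$ may differ from the walk of $X_n$. The two can only part at a product, so by consistency they end in the same indicator. The additional paths merely repeat factors.

In Lemma~\ref{lem:affine}, the proof stands unless $v$ is below two children of some product. In that case consistency forbids opposite indicators below $v$. Then, under every weighting, each node below $v$ equals the product of the distinct indicators below it. Indeed, this holds at leaves and is preserved by products. It is preserved by sums because their children have equal scopes, hence the same indicators, and their weights add up to $1$. So $g_v$, and therefore $g$, is constant in $\theta_v$, and in particular affine.
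\end{proof}

\subsection{BN to SPN}
\label{sec:ve}
We first make the regrouping in Thm.~\ref{thm:ve} precise. Put $T(u)=\bigcup_{c\in\Ch(u)}T(c)$ if $u$ is a product, and $T(u)=\{u\}$ otherwise. By decomposability the scopes of the members of $T(u)$ partition $\scope(u)$, and $u$ computes the product of these members. A \emph{slot} is an edge leaving a sum node, or the pointer to the root. Let $\cS^\flat$ have the leaves and sums of $\cS$, with weights $p$, and let each slot that pointed to $u$ point to a product node with children $T(u)$. Products with one child are omitted. This regrouping changes the value of no sum node, nor of the root, under any weighting. We show that VE returns $\cS^\flat$.

VE starts with the factors $\cA_1,\ldots,\cA_N$. To eliminate $H_v$, it multiplies the factors that test $H_v$ and sums over $H_v$ against $p_v$. At the end it multiplies whatever factors remain. Since $\cA_n$ tests $H_v$ exactly when $X_n\in\scope(v)$, every factor that arises has the form
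\[
\phi_{I,E}=\sum_{(h_v)_{v\in E}}\Big(\prod_{v\in E}p_{v,h_v}\Big)\prod_{n\in I}A_n(x_n\mid\bh),
\]
where $I\subseteq 1{:}N$ and $E$ is a set of sum nodes whose scopes lie in $\{X_n:n\in I\}$.

We store factors as \emph{symbolic} ADDs, which may contain products and weighted sums as well as tests. In each $\cA_n$, give the test of $H_v$ the name $v$, and identify each stump with its leaf. The root pointer and the edges leaving these tests are then slots. Let $\cD_{I,E}$ be the following \emph{overlay} of the $\cA_n$ with $n\in I$:
\begin{itemize}
\item nodes with the same name are identified;
\item each slot points to the product of its distinct targets in these ADDs;
\item each test $v\in E$ is relabeled as a sum with weights $p_v$.
\end{itemize}
Thus we multiply two factors by uniting their targets slot by slot, keeping all relabelings, and we sum out a variable by relabeling one node. Both operations use only the data of $\cB$. The next lemma shows that they are correct.

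\begin{lemma}
\label{lem:overlay}
$\cD_{I,E}$ computes $\phi_{I,E}$. If $I=1{:}N$ and $E$ contains all sum nodes, then $\cD_{I,E}=\cS^\flat$.
\end{lemma}
\begin{proof}
Suppose first that $I=1{:}N$. A slot that points to $u$ in $\cS$ occurs in $\cA_n$ exactly when $X_n\in\scope(u)$. Its target there is the member of $T(u)$ with $X_n$ in its scope. Its set of targets is therefore $T(u)$, and $\cD_{I,E}$ is $\cS^\flat$ with tests in place of the sums outside $E$. A test with outcome $h_v$ acts as a sum with all its weight on $h_v$. So $\cD_{I,E}$ computes $g(\bx;\theta)$, where $\theta$ agrees with $p$ on $E$ and with $\delta_{\bh}$ elsewhere. This equals $\phi_{I,E}$, by Lemma~\ref{lem:affine} at each node of $E$ followed by Lemma~\ref{lem:corner}.

For general $I$, give $\cS$ the weights $p$ and delete the nodes whose scope contains no $X_n$ with $n\in I$. A surviving sum keeps all its children. The result is a complete and decomposable SPN with the same ADDs $\cA_n$ for $n\in I$, and the first case applies to it.
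\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:ve}]
By Lemma~\ref{lem:overlay}, every step is correct and the output is $\cS^\flat$. Store each factor as an array indexed by the slots, holding linked lists of targets in which repetitions are ignored. There are $N-1$ multiplications of two factors, and each concatenates $O(|\cS|)$ pairs of lists in constant time per pair. Finding the factors that test $H_v$ and relabeling $v$ takes time $O(N+|\Ch(v)|)$. Each final list has at most $N$ entries, and marking the targets as they are read removes its repetitions in time $O(N)$. The total is $O(N|\cS|)$.
\end{proof}

\begin{remark}
\label{rem:exact}
To recover the graph exactly, assume that each product has at least two children. Before running Alg.~\ref{alg:bn}, put a one-child sum of weight $1$ above each product and redirect the product's incoming edges to it. The size grows by a constant factor. Each product now has a single parent and no product child, so regrouping changes nothing. Contracting the inserted nodes in the output of VE gives back the graph of $\cS$.
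\end{remark}

\section{Discussion}
Each of the earlier arguments has a step devoted to the sum nodes that a hidden assignment does not reach. \citet{zhao2015} remove them by context-specific independence, \citet{peharz2017} supply twins for them, and \citet{trapp2019} sum them out tree by tree. Here no such step is needed, because the paths that avoid $v$ contribute only a constant to an affine function of $\theta_v$, and averaging preserves constants. We also never have to prove that $Z_r$ is the partition function, or that an SPN with normalized weights sums to one. Both facts follow at the end, from $g(\cdot\,;p)=\Pr_{\cB}$.

The proofs of Thms.~\ref{thm:main} and~\ref{thm:ve} are one computation read in opposite directions. From left to right, Lemma~\ref{lem:affine} turns a sum node into a hidden variable. From right to left, it eliminates that variable. The lemma holds at every sum node and for every weighting, which is why the elimination order is immaterial.

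On a normal SPN, Alg.~\ref{alg:bn} returns exactly the BN of \citet{zhao2015}. On other SPNs it also gives hidden variables to sums over a single variable, which their normal form would collapse into leaves. Their link between depth and tree-width is unaffected. A path with $k$ sum nodes that ends at a leaf over $X_n$ gives $X_n$ at least $k$ parents. The moral graph of $\cB$ then has a clique on $k+1$ nodes, and so its tree-width is at least $k$.

\section{Conclusion}
We have derived the conversion of SPNs into BNs from the fact that an SPN is affine in the weights of each sum node. Interpolating from the zero-one weights gives the BN, and undoing the interpolation one node at a time is VE. Consistent SPNs have the same property, so they convert within the same $O(N|\cS|)$ bound as decomposable ones.

\end{document}
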